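# A Team Minimum Principle for Stochastic Differential Systems with Controlled Diffusion and Reducible Noiseless Feedback Information Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum principles for stochastic differential teams with noiseless feedback information are known when the decisions do not enter the diffusion coefficient. We treat decisions that do enter it. Decision makers may then be able to pass information through quadratic variations at arbitrarily small cost, and this enlarges the information structure to a *signaling closure*.

We assume compact action spaces, a bounded Girsanov kernel, α-Hölder second derivatives in the state, and a structural condition on the closure called reducibility. Admissible strategies are limits of sampled-data feedback strategies. We prove that a team optimal strategy solves, at almost every time, a static team problem for a second-order Hamiltonian. In this problem all members deviate jointly, each using its information in the closure. Every ε-optimal strategy satisfies the integrated condition up to $C\varepsilon^{\alpha/(2+\alpha)}$, and this exponent is sharp. The condition is also sufficient for convex problems that need no change of measure and whose diffusion is Lipschitz in the decisions. Reducibility is verified for three classes of nondegenerate interconnected systems.

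**Index Terms.** Team Optimality, Feedback Information, Signaling, Controlled Diffusion, Stochastic Minimum Principle.

## I. Introduction

For a single controller, the stochastic minimum principle is well developed. Peng [1] treated controlled diffusion coefficients and nonconvex action spaces by means of a second adjoint process. Li and Tang [2] and Tang [3] extended this to noisy observations, and Hu [4] to recursive costs. Zhou [5] obtained conditions for ε-optimal controls with error $\varepsilon^\gamma$, for every $\gamma<1/3$.

For teams, Charalambous and Ahmed [6, Theorems 6 and 9] derived first-order conditions in which each decision maker (DM) minimizes a Hamiltonian conditioned on its own information. Their treatment of feedback information rests on a density hypothesis and on a diffusion coefficient that is invertible and free of the decisions. Charalambous [7] replaced the density hypothesis by Girsanov's theorem, and noted that this method does not allow the decisions in the diffusion. In [8] the diffusion of a hidden state may be controlled, but that of the observations may not. The decentralized existence and approximation results of Pradhan and Yüksel [9] also rely on a change of measure that makes the observations exogenous.

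To our knowledge, no team minimum principle has been established when the decisions enter the diffusion of the states that the DMs observe. The obstacle is that a change of volatility makes the new law of the observations singular with respect to the old one. We prove such a principle, and it differs in form from the earlier ones.

**Information Structures and Pay-off**

The system and the pay-off are

$$dx(t)=f(t,x(t),u_t)dt+\sigma(t,x(t),u_t)dW(t),\qquad u=(u^1,\dots,u^N),\tag{1}$$

$$J(u)=\mathbb E^u\Big\{\int_0^T\ell(t,x(t),u_t)dt+\varphi(x(T))\Big\}.\tag{2}$$

DM $i$ observes, without noise, some continuous functions of the state, and may also have exogenous information. If DM $j$ can alter the quadratic variation of something that DM $i$ observes, then $j$ can send bits to $i$ in arbitrarily short time windows. The team can also use such windows to measure the diffusion coefficient at the current state. Iterating these two operations gives the signaling closure. We call the structure *reducible* if, after a change of measure, the observations in the closure obey autonomous equations from which their driving noises can be recovered (Assumptions 2).

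**Team Optimality Conditions**

Under reducibility and the regularity in Assumptions 1, we prove the following.

**(1) Necessary Conditions.** If $u$ is team optimal, then for almost every $t$,

$$\mathbb E^u\,\mathbb H^u(t,\eta^1,\dots,\eta^N)\ge0$$

whenever each $\eta^i$ is measurable with respect to the information of DM $i$ in the closure. Here $\mathbb H^u$ is the Hamiltonian increment (8).

**(2) Sufficient Conditions.** The converse holds if no change of measure is needed, the problem is convex, and $\sigma$ is Lipschitz in the decisions.

The contributions are the following.

- **(a)** We identify exactly the limits of sampled-data feedback strategies for reducible structures (Theorems 1 and 2). This takes the place of the density hypothesis of [6].
- **(b)** We prove (1), together with a version for all near-optimal strategies (Theorem 3), and we prove (2) (Theorem 4).
- **(c)** We verify reducibility for three classes of interconnected systems (Theorem 5).
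- **(d)** We show by examples that joint deviations and the enlarged information each give a strictly stronger test, and that neither the information nor the error exponent can be improved in general.

The price, relative to [6], is a second derivative in the state, continuity of the dynamics in time, and higher moments of the initial state.

Several ideas used here are known. Cheap signaling through the controls goes back to Bismut [10] and to Sandell and Athans [11]. The quadratic variation is used as an additional observation in singular filtering [12]. Reducibility combines the partial nestedness of Ho and Chu [13] with Witsenhausen's static reduction [14]. The adjoint equations are of the type found in [1]–[4].

Section II formulates the problem and Section III studies the closure. Section IV derives the optimality conditions. Section V treats interconnected systems and gives the examples.

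## II. Team Games of Stochastic Differential Systems

### A. Dynamics and Pay-off

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space. It carries an $m$-dimensional Brownian motion $B$ and an independent $x_0\in\mathbb R^n$ with finite moments of all orders. They generate the filtration $\mathbb F$. All σ-algebras on $\Omega$ are completed by the $\mathbb P$-null sets, and $\|\cdot\|_r$ is the norm of $L^r(\mathbb P)$.

The action spaces $\mathbb A^i$ are compact metric spaces, and $\mathbb A=\prod_i\mathbb A^i$ has a metric $d_{\mathbb A}\le1$. A *control* is an $\mathbb F$-progressive $\mathbb A$-valued process. We put

$$d(u,v)=\mathbb E\int_0^Td_{\mathbb A}(u_t,v_t)dt$$

and identify controls at distance zero.

Fix a decomposition $f=b+\sigma\theta$, where $\theta$ is the part of the drift that is handled by a change of measure.

**Assumptions 1.**

- **(A1)** $b$ and $\sigma$ are continuous in $(t,x,a)$. The maps $\theta$ and $\ell$ are Borel, and continuous in $(x,a)$. Both $\theta$ and $\ell(t,0,a)$ are bounded.
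- **(A2)** $b,\sigma,\theta,\ell,\varphi$ are twice differentiable in $x$. The derivatives $b_x,\sigma_x,\theta_x$ and $\ell_x(t,0,a)$ are bounded.
- **(A3)** All second derivatives in $x$ are bounded. For some $\alpha\in(0,1]$ they are α-Hölder in $x$, uniformly in $(t,a)$.

For a control $u$, define $x^u$ and $\Lambda^u$ by

$$dx=b(t,x,u_t)dt+\sigma(t,x,u_t)dB,\qquad d\Lambda=\Lambda\langle\theta(t,x,u_t),dB\rangle,$$

with $x(0)=x_0$ and $\Lambda(0)=1$. Under $\mathbb P^u=\Lambda^u(T)\mathbb P$, the process $W^u=B-\int\theta\,dt$ is a Brownian motion and (1) holds. The pay-off is (2). The choice $\theta=0$ is the strong formulation of [6], and $\theta=\sigma^{-1}f$ is the formulation of [7].

**Lemma 1.** *Under Assumptions 1 the following hold.*

1. *Each moment of $\sup_t|x^u(t)|$ and of $\sup_t\Lambda^u(t)$ is bounded uniformly in $u$.*
2. *If $d(u^\nu,u)\to0$, then $\|\sup_t|x^{u^\nu}-x^u|\|_2\to0$ and $J(u^\nu)\to J(u)$.*
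3. *On the event that $u=v$ a.e. on $[0,t]$, we have $x^u=x^v$ on $[0,t]$ almost surely.*

*Proof.* The first statement follows from linear growth and the boundedness of $\theta$. For the second, the Burkholder and Gronwall inequalities bound the squared norm by

$$C\,\mathbb E\int_0^T|(b,\sigma)(t,x^u,u^\nu_t)-(b,\sigma)(t,x^u,u_t)|^2dt,$$

which tends to zero by dominated convergence. Hence $\Lambda^{u^\nu}(T)\to\Lambda^u(T)$ in probability, and uniform integrability gives convergence of $J$. The third statement is pathwise uniqueness up to the stopping time $\inf\{s:\int_0^sd_{\mathbb A}(u,v)dr>0\}$. ∎

### B. Information Structures and Team Optimality

An *information structure* $\mathcal I$ assigns to each DM $i$ a subfiltration $\mathcal E^i$ of $\mathbb F$ and a set $\mathcal O^i$ of continuous functions $h:[0,T]\times\mathbb R^n\to\mathbb R$, called sensors. Under the control $u$, DM $i$ knows

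$$\mathcal G^{i,u}_t=\mathcal E^i_t\vee\sigma\{h(s,x^u(s)):s\le t,\ h\in\mathcal O^i\}.$$

Adaptedness of $u^i$ to $\mathcal G^{i,u}$ is not by itself a causality requirement. For example, if $dx=u\,dW$ with $u\in[1,2]$, then *every* control can be read off the quadratic variation of $x$, even one built from noise that the DM never sees. We therefore start from strategies that can be executed step by step.

**Definition 1.** A control $u$ is a *sampled strategy*, written $u\in\mathbb S(\mathcal I)$, if there is a partition $0=t_0<\dots<t_q=T$ such that $u=\eta_k$ on $(t_k,t_{k+1}]$, where each $\eta_k^i$ is finitely valued and $\mathcal G^{i,u}_{t_k}$-measurable. The *admissible* set is the $d$-closure $\mathbb U=\operatorname{cl}\mathbb S(\mathcal I)$. An admissible $u$ is a *feedback strategy* if each $u^i$ is $\mathcal G^{i,u}$-progressive.

**Problem 1 (Team Optimality).** Find $u\in\mathbb U$ with $J(u)=J^*:=\inf_{\mathbb U}J$.

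By Lemma 1, $J^*$ is also the infimum over sampled strategies and over feedback strategies. A strategy that is optimal among feedback strategies therefore solves Problem 1. Remark 1 below lists familiar feedback laws that are admissible.

## III. The Signaling Closure

**Definition 2.** A function $g(t,x,a)$ is *readable* by DM $i$ if it has one of the following forms, with $h,\tilde h\in\mathcal O^i\cap C^{1,2}$:

- $g=\langle\sigma^*h_x,\sigma^*\tilde h_x\rangle$;
- $g=h_t+\langle f,h_x\rangle+\frac12\operatorname{tr}(\sigma\sigma^*h_{xx})$, provided that $\sigma^*h_x\equiv0$.

In the second form $f$ may be replaced by $b$, so readable functions are continuous. By Itô's formula, $\int_s^tg(r,x^u(r),u_r)dr$ is an increment of the covariation of two observed processes, or an increment of an observed process. It is therefore $\mathcal G^{i,u}_t$-measurable.

Call a Borel subset of $[0,T]\times\mathbb R^n$ *negligible* if, for every control $u$, the point $(t,x^u(t))$ lies outside it $dt\times d\mathbb P$-a.e.

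**Definition 3.** Let $U_{ji}$ be the set of $(t,x)$ at which $g(t,x,a)\ne g(t,x,a')$ for some $g$ readable by DM $i$ and some $a,a'\in\mathbb A$ that differ only in coordinate $j$. There is a *link* $j\to i$ if the complement of $U_{ji}$ is negligible. The structure $\mathcal I^+$ is given by

$$\mathcal E^{i,+}=\mathcal E^i\vee\bigvee_{j\to i}\mathcal E^j,\qquad
\mathcal O^{i,+}=\mathcal O^i\cup\{g(\cdot,\cdot,a):g\text{ readable by }i,\ a\in\mathbb A\}\cup\bigcup_{j\to i}\mathcal O^j.$$

Put $\mathcal I_0=\mathcal I$ and $\mathcal I_{\nu+1}=\mathcal I_\nu^+$. The *signaling closure* $\bar{\mathcal I}=(\bar{\mathcal E}^i,\bar{\mathcal O}^i)_i$ is the union of this increasing sequence, and $\bar{\mathcal G}^{i,u}$ denotes its filtrations.

Let $[i]$ consist of $i$ and all $j$ from which a chain of links leads to $i$ in some $\mathcal I_\nu$. Links persist as $\nu$ grows. Hence $j\in[i]$ implies $[j]\subset[i]$ and $\bar{\mathcal G}^{j,u}\subset\bar{\mathcal G}^{i,u}$.

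The next lemma lets us insert short windows into a strategy.

**Lemma 2.** *Suppose Assumptions 1 hold. Let $u$ be a control equal to $\eta_k$ on $(t_k,t_{k+1}]$, and let $F$ be an event. For $\tau>0$, let $u^\tau$ be a control equal to $\eta^\tau_k$ on $(t_k,t_{k+1}]\setminus E_\tau$, where $E_\tau$ is a deterministic set whose Lebesgue measure tends to zero with $\tau$. Consider, as $\tau\to0$, the statements*

$$(X_k):\ \ 1_F\sup_{t\le t_k}|x^{u^\tau}(t)-x^u(t)|\to0\text{ in probability},\qquad
(D_k):\ \ \mathbb P(F\cap\{\eta_k^\tau\ne\eta_k\})\to0.$$

*If $(X_k)$ implies $(D_k)$ for every $k$, then $\limsup_{\tau\to0}d(u^\tau,u)\le T\,\mathbb P(F^c)$.*

*Proof.* Let $w^\tau$ equal $u^\tau$ on $E_\tau$ and $u$ elsewhere. By Lemma 1, $x^{w^\tau}\to x^u$ uniformly in probability. By the same lemma, $x^{w^\tau}=x^{u^\tau}$ on $[0,t_k]$ on the event that $\eta^\tau_l=\eta_l$ for all $l<k$. So $(D_0),\dots,(D_{k-1})$ imply $(X_k)$. Since $(X_0)$ is trivial, all $(D_k)$ hold by induction, and the claim follows. ∎

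**Theorem 1 (Signaling is free).** *Under Assumptions 1, $\operatorname{cl}\mathbb S(\mathcal I)=\operatorname{cl}\mathbb S(\bar{\mathcal I})$ for every information structure $\mathcal I$.*

*Proof.* Only the inclusion $\supset$ needs proof.

*Step 1: quantization.* Let $\mathcal J$ be any structure and let $u\in\mathbb S(\mathcal J)$. A *bit* of DM $i$ at time $s$ is a function of the control $w$, of one of the forms

- $\beta(w)=1_A$, where $A$ belongs to a chosen family generating $\mathcal E^i_s$;
- $\beta(w)=1\{h(s,x^w(s))>c\}$, where $h\in\mathcal O^i$ and $\mathbb P(h(s,x^u(s))=c)=0$.

The allowed thresholds $c$ are dense, so the variables $\beta(u)$ with $s\le t$ generate $\mathcal G^{i,u}_t$. Every event of a σ-algebra can be approximated in probability by events of a generating algebra. Hence, given $\gamma>0$, there are finite lists $\beta_k^i$ of bits at times $\le t_k$, and $\mathbb A^i$-valued maps $\Gamma_k^i$, such that

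$$F=\{\eta_k^i=\Gamma_k^i(\beta_k^i(u))\text{ for all }i,k\}$$

has probability greater than $1-\gamma$. By the choice of thresholds, $(X_k)$ implies

$$\mathbb P(F\cap\{\beta(u^\tau)\ne\beta(u)\})\to0\quad\text{for every bit }\beta\text{ in }\beta^i_k.\tag{3}$$

*Step 2: delay.* Call a sampled strategy *delayed* if $\eta_0$ is deterministic and, for $k\ge1$, each $\eta_k^i$ is $\mathcal G^{i,u}_{s_k}$-measurable for some $s_k<t_k$. Denote the set of delayed strategies by $\mathbb D(\mathcal J)$.

In the setting of Step 1, define $u^\tau$ recursively. It equals a fixed profile on $(t_k,t_k+\tau]$, and it equals $(\Gamma_k^i(\beta_k^i(u^\tau)))_i$ on $(t_k+\tau,t_{k+1}]$. Then $u^\tau\in\mathbb D(\mathcal J)$. By (3) and Lemma 2, $\limsup d(u^\tau,u)\le T\gamma$. When $\mathcal J=\bar{\mathcal I}$, the finitely many bits used all belong to one $\mathcal I_\nu$. Therefore

$$\mathbb S(\mathcal J)\subset\operatorname{cl}\mathbb D(\mathcal J),\qquad
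\mathbb S(\bar{\mathcal I})\subset\operatorname{cl}\bigcup_\nu\mathbb D(\mathcal I_\nu).$$

It now suffices to prove $\mathbb D(\mathcal J^+)\subset\operatorname{cl}\mathbb S(\mathcal J)$, since this gives $\operatorname{cl}\mathbb S(\mathcal I_{\nu+1})=\operatorname{cl}\mathbb S(\mathcal I_\nu)$ for all $\nu$.

*Step 3: the protocol.* Let $u\in\mathbb D(\mathcal J^+)$. Apply Step 1 with bits at times $s\le s_k<t_k$; no bits are needed for $k=0$. We may take each bit in $\beta_k^i$ to be of one of three kinds. For each kind we construct an estimate $\hat\beta$ that DM $i$ can compute in $\mathcal J$ before time $t_k$, while the team runs a new strategy $u^\tau$.

*Own bits.* If $\beta$ is a bit of DM $i$ in $\mathcal J$, put $\hat\beta=\beta(u^\tau)$.

*Probed bits.* Let $\beta(w)=1\{g(s,x^w(s),a)>c\}$ with $g$ readable by $i$ in $\mathcal J$. Reserve one window anchored at $s$, in which the team plays $a$. Put $\hat\beta=1$ exactly when the average of $g(t,x^{u^\tau}(t),u^\tau_t)$ over the window exceeds $c$.

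*Relayed bits.* Let $\beta$ be a bit of DM $j$ in $\mathcal J$, where $j\to i$. By Fubini's theorem there is $r\in(s_k,t_k)$ with $(r,x^u(r))\in U_{ji}$ almost surely. The set $U_{ji}$ is a union of open sets $\{g(\cdot,\cdot,a)\ne g(\cdot,\cdot,a')\}$, hence of countably many of them. So there are finitely many triples $(g_l,a_l,a_l')$ as in Definition 3, and a number $c'>0$, such that

$$\max_l|g_l(r,x^u(r),a_l)-g_l(r,x^u(r),a_l')|>2c'\tag{4}$$

outside an event of arbitrarily small probability. Shrink $F$ so that (4) holds on $F$ for every relayed bit, while $\mathbb P(F^c)<2\gamma$.

For each $l$, reserve two windows anchored at $r$. In the first, the team plays $a_l$. In the second, it plays $a_l$ if $\beta(u^\tau)=0$ and $a_l'$ otherwise. Only DM $j$ needs to know the bit to do this. Put $\hat\beta=1$ exactly when, for some $l$, the averages of $g_l$ over the two windows differ by more than $c'$.

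Number all the reserved windows. If the $p$-th has anchor $r_p$, place it at $(r_p+(p-1)\tau,\,r_p+p\tau]$. For small $\tau$ the windows are disjoint, and each ends before the time $t_k$ at which its result is used. Let $E_\tau$ be their union. On $(t_k,t_{k+1}]\setminus E_\tau$, DM $i$ plays $\Gamma_k^i(\hat\beta_k^i)$. This defines $u^\tau\in\mathbb S(\mathcal J)$ recursively.

*Step 4: convergence.* Assume $(X_k)$. Consider a window used at $t_k$, with anchor $r$, in which the profile $a^\tau$ is played. By continuity of $g$ and of $x^u$, the window average of $g$ differs from $g(r,x^u(r),a^\tau)$ by a quantity that tends to zero in probability on $F$. Together with (3), (4) and the choice of thresholds, this gives

$$\mathbb P(F\cap\{\hat\beta\ne\beta(u)\})\to0$$

for bits of all three kinds. Thus $(D_k)$ holds, and Lemma 2 gives $\limsup d(u^\tau,u)\le2T\gamma$. Since $\gamma$ is arbitrary, the proof is complete. ∎

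Theorem 1 needs no ellipticity. To take variations inside $\mathbb U$, we need a condition on the closure.

**Assumptions 2 (Reducibility).** For each $i$ there are a continuous map $\pi^i:\mathbb R^n\to\mathbb R^{n_i}$, a constant matrix $\Pi^i$, and continuous maps $b^i,\kappa^i$ of $(t,y,a^{[i]})$, uniformly Lipschitz in $y$, with the following properties. Zero dimensions are allowed.

- **(B1)** For every $t$, the functions $h(t,\cdot)$, $h\in\bar{\mathcal O}^i$, generate the same σ-algebra on $\mathbb R^n$ as $\pi^i$.
- **(B2)** $\kappa^i$ has full column rank everywhere, and for every control $u$ the process $y^i=\pi^i(x^u)$ satisfies

$$dy^i=b^i(t,y^i,u_t^{[i]})dt+\kappa^i(t,y^i,u_t^{[i]})\,d(\Pi^iB).\tag{5}$$

The kernel $\theta$ does not appear in (5), so it may couple all states and all decisions. Define the filtrations

$$\mathcal K^i_t=\bar{\mathcal E}^i_t\vee\sigma\{\pi^i(x_0),\ \Pi^iB(s):s\le t\}.$$

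They do not depend on the control.

**Theorem 2 (The admissible set).** *Under Assumptions 1 and 2,*

$$\mathbb U=\{u:\ u^i\text{ is }\mathcal K^i\text{-progressive for every }i\}.\tag{6}$$

*If $u$ is a feedback strategy, then $\mathcal K^i=\bar{\mathcal G}^{i,u}$ for every $i$.*

*Proof.* By (B1), $\bar{\mathcal G}^{i,u}$ is generated by $\bar{\mathcal E}^i$ and $y^i$. Two implications hold on any interval $[0,t]$.

(i) If $u^{[i]}$ is $\mathcal K^i$-progressive, then $\bar{\mathcal G}^{i,u}\subset\mathcal K^i$. This follows from Picard iteration in (5).

(ii) If $u^{[i]}$ is $\bar{\mathcal G}^{i,u}$-progressive, then $\mathcal K^i\subset\bar{\mathcal G}^{i,u}$. Indeed,

$$\Pi^iB=\int(\kappa^{i*}\kappa^i)^{-1}\kappa^{i*}\,(dy^i-b^idt).$$

Both apply to a constant control. Hence $\mathcal K^j\subset\mathcal K^i$ for $j\in[i]$.

We now use an induction over sampling times, as in [6, Theorem 5], where it is credited to Bensoussan. Let $u$ be a finitely valued step control with values $\eta_k$. Suppose either that every $\eta^i_k$ is $\bar{\mathcal G}^{i,u}_{t_k}$-measurable, or that every $\eta^i_k$ is $\mathcal K^i_{t_k}$-measurable. The two families of filtrations agree at time $0$. If they agree on $[0,t_k]$, then $u^{[i]}$ is progressive for both on $[0,t_{k+1}]$. By (i) and (ii), they then agree on $[0,t_{k+1}]$.

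Thus $\mathbb S(\bar{\mathcal I})$ consists exactly of the finitely valued step controls in the right side of (6). That set is closed, and its finitely valued step controls are dense in it. Theorem 1 now gives (6). For a feedback strategy, both (i) and (ii) apply on $[0,T]$. ∎

**Remark 1.** By (6), the following are admissible under Assumptions 1 and 2.

- Every control with $u^i$ progressive for $\mathcal E^i$, for all $i$.
- Every measurable feedback law with a fixed positive delay, by the induction above.
- Every feedback law that is a Lipschitz function of $y^i(t)$ for each DM $i$, provided the coefficients of (5) are also Lipschitz in the action. The equations for $(y^j)_{j\in[i]}$ then form a closed Lipschitz system whose data are adapted to $\mathcal K^i$.

## IV. Optimality Conditions

Define

$$\mathcal H(t,x,a,\psi,Q,Z)=\ell(t,x,a)+\langle\psi,b(t,x,a)\rangle+\operatorname{tr}(Q^*\sigma(t,x,a))+\langle Z,\theta(t,x,a)\rangle.$$

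Fix a control $u$ and write $x=x^u$. Coefficients written without arguments are evaluated at $(t,x(t),u_t)$. In this section a superscript $k\le m$ denotes a column of $\sigma$ or $Q$, or a component of $\theta$, $Z$ or $B$. The adjoint equations are

$$\begin{aligned}
dY&=-G_0dt+\langle Z,dB\rangle,&Y(T)&=\varphi(x(T)),\\
d\psi&=-G_1dt+Q\,dB,&\psi(T)&=\varphi_x(x(T)),\\
dP&=-G_2dt+\textstyle\sum_kR^kdB^k,&P(T)&=\varphi_{xx}(x(T)).
\end{aligned}\tag{7}$$

Here $P$ and $R^k$ are symmetric matrices. With $\zeta^k=Q^k+\sigma_x^{k*}\psi$, the drivers are

$$\begin{aligned}
G_0={}&\ell+\langle Z,\theta\rangle,\qquad\qquad G_1=\mathcal H_x+\sum_k\theta^k\zeta^k,\\
G_2={}&\mathcal H_{xx}+Pb_x+b_x^*P+\sum_k\big(\sigma_x^{k*}P\sigma_x^k+R^k\sigma_x^k+\sigma_x^{k*}R^k+\theta_x^k\zeta^{k*}+\zeta^k\theta_x^{k*}\big)\\
&+\sum_k\theta^k\big(R^k+P\sigma_x^k+\sigma_x^{k*}P+\langle\psi,\sigma^k\rangle_{xx}\big).
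\end{aligned}$$

Solved in this order, the equations (7) are linear with bounded coefficients. For $r\ge2$, such an equation has a unique solution whenever the terminal value and the time integral of the norm of the free term are in $L^r$. Their $L^r$ norms bound those of the supremum of the solution and of the $L^2(dt)$ norm of its martingale integrand [15]. Consequently, if

$$M_t=(1+|x(t)|)^2\big(1+|Z|+|\psi|+|Q|+|P|+|R|\big),$$

then each moment of $\int_0^TM_t^2dt$ is bounded uniformly in $u$.

Write $\delta f=f(t,x(t),a)-f(t,x(t),u_t)$, and likewise for the other coefficients. The Hamiltonian increment is

$$\mathbb H^u(t,a)=\delta\ell+\langle\psi,\delta f\rangle+\operatorname{tr}(Q^*\delta\sigma)+\tfrac12\operatorname{tr}(\delta\sigma^*P\,\delta\sigma)+\langle Z-\sigma^*\psi,\delta\theta\rangle.\tag{8}$$

The first three terms have the form used in [6]. The fourth is Peng's term, and the last comes from the change of measure.

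**Lemma 3 (Spike variations).** *Suppose Assumptions 1 hold. Let $u,v$ be controls, let $I\subset[0,T]$ be an interval of length $\lambda$, and let $w$ equal $v$ on $I$ and $u$ elsewhere. Then*

$$\Big|J(w)-J(u)-\mathbb E^u\int_I\mathbb H^u(t,v_t)dt\Big|\le C\lambda^{1+\alpha/2}+C\lambda\mu_I,\qquad\mu_I^2=\mathbb E\int_IM_t^2dt,$$

*where $C$ does not depend on $u$, $v$ or $I$.*

*Proof.* Put $\xi(t)=x^w(t)-x(t)$. For every $r\ge2$,

$$\big\|\sup_t|\xi(t)|\big\|_r\le C_r\sqrt\lambda,\qquad\|\Lambda^w(T)-\Lambda^u(T)\|_2\le C\sqrt\lambda.\tag{9}$$

The first bound follows from the Burkholder and Gronwall inequalities, because the coefficients of $d\xi$ are bounded by $C|\xi|+C(1+|x|)1_I$. For the second, the martingale integrand of $\Lambda^w-\Lambda^u$ is bounded by $C|\Lambda^w-\Lambda^u|+C\Lambda^u(|\xi|+1_I)$, and Gronwall's inequality applies again.

For $\xi\in\mathbb R^n$ and $a\in\mathbb A$, put $\Delta b=b(t,x(t)+\xi,a)-b$, and define $\Delta\sigma$ in the same way. Let

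$$\begin{aligned}
V^k(t,\xi,a)={}&Z^k+\langle Q^k,\xi\rangle+\tfrac12\langle R^k\xi,\xi\rangle+\langle\psi+P\xi,\Delta\sigma^k\rangle,\\
G(t,\xi,a)={}&\ell(t,x(t)+\xi,a)+\langle\psi+P\xi,\Delta b\rangle+\sum_k\langle Q^k+R^k\xi+\tfrac12P\Delta\sigma^k,\Delta\sigma^k\rangle\\
&+\sum_k\theta^k(t,x(t)+\xi,a)\,V^k(t,\xi,a).
\end{aligned}$$

Direct differentiation shows that

$$\hat G(t,\xi)=G_0+\langle G_1,\xi\rangle+\tfrac12\langle G_2\xi,\xi\rangle$$

is the second-order Taylor polynomial of $G(t,\cdot,u_t)$ at $0$. Since $\delta f=\delta b+\delta\sigma\,\theta(t,x(t),a)+\sigma\,\delta\theta$, we also have

$$G(t,0,a)-G(t,0,u_t)=\mathbb H^u(t,a).$$

Apart from $\ell$, each term of $G$ is an adjoint component multiplied by at most one component of $\theta$ and at most two components of $\xi$, $\Delta b$ or $\Delta\sigma$. As functions of $\xi$, these factors have bounded first derivatives and bounded α-Hölder second derivatives. Moreover, $|\Delta b|+|\Delta\sigma|$ is at most $C(1+|x|+|\xi|)$ in general, and at most $C|\xi|$ when $a=u_t$. The product rule and Taylor's formula therefore give

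$$|G(t,\xi,u_t)-\hat G(t,\xi)|\le CM_t|\xi|^{2+\alpha}(1+|\xi|)^2,\tag{10}$$

$$|G(t,\xi,a)-G(t,0,a)|\le CM_t|\xi|(1+|\xi|)^2,\qquad|\mathbb H^u(t,a)|\le CM_t.\tag{11}$$

Now let $\Phi=Y+\langle\psi,\xi\rangle+\frac12\langle P\xi,\xi\rangle$ along $\xi(t)$. Itô's formula, with $dB=dW^w+\theta(t,x^w,w_t)dt$, gives

$$d\Phi+\ell(t,x^w,w_t)dt=\big(G(t,\xi,w_t)-\hat G(t,\xi)\big)dt+\langle V(t,\xi,w_t),dW^w\rangle.$$

By the moment bounds, the stochastic integral is a $\mathbb P^w$-martingale. We have $\Phi(0)=Y(0)$, and $\mathbb P^w$ and $\mathbb P^u$ agree at time $0$. Since $dY=-\ell\,dt+\langle Z,dW^u\rangle$, it follows that $\mathbb E^w\Phi(0)=J(u)$. Hence

$$\begin{aligned}
J(w)-J(u)={}&\mathbb E^w\big[\varphi(x^w(T))-\Phi(T)\big]+\mathbb E^w\int_0^T\big(G(t,\xi,u_t)-\hat G(t,\xi)\big)dt\\
&+\mathbb E^w\int_I\big(G(t,\xi,v_t)-G(t,\xi,u_t)\big)dt.
\end{aligned}$$

By (A3), $|\varphi(x^w(T))-\Phi(T)|\le C|\xi(T)|^{2+\alpha}$. With (9), (10), Lemma 1 and Hölder's inequality, the first two terms are $O(\lambda^{1+\alpha/2})$.

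In the third term, replace $\xi$ by $0$, and then replace $\mathbb E^w$ by $\mathbb E^u$. By (9) and (11), each replacement costs at most

$$C\sqrt\lambda\,\Big\|\int_IM_tdt\Big\|_2\le C\lambda\mu_I.$$

What remains is $\mathbb E^u\int_I\mathbb H^u(t,v_t)dt$. ∎

### A. Necessary Conditions of Optimality

**Theorem 3 (Team minimum principle).** *Consider Problem 1 under Assumptions 1 and 2.*

**(I)** *There is a constant $C$ such that, for every $u\in\mathbb U$ and every control $v$ whose components $v^i$ are $\mathcal K^i$-progressive,*

$$\mathbb E^u\int_0^T\mathbb H^u(t,v_t)dt\ \ge\ -C\,\big(J(u)-J^*\big)^{\alpha/(2+\alpha)}.\tag{12}$$

**(II)** *If $u$ is team optimal, then for almost every $t$,*

$$\mathbb E^u\,\mathbb H^u(t,\eta^1,\dots,\eta^N)\ge0\quad\text{for all }\mathcal K^i_t\text{-measurable }\mathbb A^i\text{-valued }\eta^i,\ \ i=1,\dots,N.\tag{13}$$

*If $u$ is a feedback strategy, then $\mathcal K^i=\bar{\mathcal G}^{i,u}$ in both statements.*

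*Proof.* **(I)** Put $\varepsilon=J(u)-J^*$, and split $[0,T]$ into $L$ intervals $I$ of equal length. By Theorem 2, the control $w$ that equals $v$ on $I$ and $u$ elsewhere is admissible. Hence $J(w)-J(u)\ge-\varepsilon$. Sum the estimate of Lemma 3 over the intervals, using $\sum_I\mu_I\le\sqrt L\,\mu_{[0,T]}$ and $\alpha\le1$. This gives

$$\mathbb E^u\int_0^T\mathbb H^u(t,v_t)dt\ge-L\varepsilon-CL^{-\alpha/2}.$$

If $\varepsilon=0$, let $L\to\infty$. If $0<\varepsilon\le1$, take $L=\lceil\varepsilon^{-2/(2+\alpha)}\rceil$. If $\varepsilon>1$, use the second bound in (11).

**(II)** For each rational $r$, choose a countable set $\mathcal D_r$ that is dense, for convergence in probability, among the profiles $\eta$ with $\mathcal K^i_r$-measurable components. Let $\eta\in\mathcal D_r$ and let $E\subset(r,T]$ be a Borel set. Apply (12) to the control that equals $\eta$ on $E$ and $u$ elsewhere. Since $E$ is arbitrary, $\mathbb E^u\mathbb H^u(t,\eta)\ge0$ for almost every $t>r$. Discard the countably many exceptional null sets, and the null set of times at which $\mathbb E^uM_t=\infty$.

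For fixed $i$, the spaces $L^2(\mathcal K^i_t)\ominus L^2(\mathcal K^i_{t-})$ are mutually orthogonal subspaces of a separable Hilbert space. So $\mathcal K^i_t=\mathcal K^i_{t-}$ outside a countable set of times, which we also discard. At each remaining $t>0$, the set $\bigcup_{r<t}\mathcal D_r$ is dense among the profiles in (13). Continuity of $\mathbb H^u$ in $a$ and dominated convergence give (13).

The last statement is part of Theorem 2. ∎

Part (I) does not require an optimal strategy to exist. It applies to every sampled strategy, and so to every minimizing sequence of them.

**Corollary 1 (Conditional Hamiltonians).** *Under Assumptions 1 and 2, let $u$ be team optimal. For almost every $t$, every $i$ and every $a^i\in\mathbb A^i$,*

$$\mathbb E^u\{\mathbb H^u(t,u_t^{-i},a^i)\mid\mathcal K^i_t\}\ge0\quad\text{a.s.}\tag{14}$$

*Proof.* In (13), change only $u^i_t$, replacing it by $a^i$ on an arbitrary event of $\mathcal K^i_t$. ∎

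**Remark 2.** If there are no sensors, Assumptions 2 hold trivially and $\mathcal K^i=\mathcal E^i$. Under Assumptions 1, this recovers the earlier principles.

1. With $\theta=0$ we obtain the nonanticipative structures of [6]. If also $N=1$ and $\mathcal E^1=\mathbb F$, then (14) is Peng's principle.
2. The relaxed strategies of [6] are obtained by replacing $\mathbb A^i$ with its space of probability measures. Take $\theta=0$, apply (13) to the unilateral deviation $u^i_t+s(\eta^i-u^i_t)$, divide by $s$, and let $s\to0$. This gives the first-order inequality of [6, Theorem 6(I)].
3. Let $\sigma$ be invertible and free of $a$, and take $\theta=\sigma^{-1}f$. Then $x^u$ does not depend on $u$, so any nonanticipative functional of the state can be included in $\mathcal E^i$. Now $\mathbb H^u=\delta\ell+\langle Z,\delta\theta\rangle$, and (14) is a condition of the type obtained in [7].

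### B. Sufficient Conditions of Optimality

**Theorem 4 (Sufficient conditions).** *Suppose Assumptions 1 and 2 hold with $\theta=0$. Let $u\in\mathbb U$, and assume the following.*

- **(C1)** *Each $\mathbb A^i$ is a compact convex subset of a Euclidean space, and $|\sigma(t,x,a)-\sigma(t,x,a')|\le C(1+|x|)|a-a'|$.*
- **(C2)** *$\varphi$ is convex, and $(x,a)\mapsto\mathcal H(t,x,a,\psi(t),Q(t),Z(t))$ is convex for almost every $(t,\omega)$.*

*Then $u$ is team optimal if and only if (13) holds for almost every $t$.*

*Proof.* Necessity is Theorem 3. Conversely, let $v\in\mathbb U$ and $\xi=x^v-x$, and abbreviate the function in (C2) by $\mathcal H(x,a)$. Convexity of $\varphi$ and Itô's formula for $\langle\psi,\xi\rangle$ give

$$J(v)-J(u)\ge\mathbb E\int_0^T\big[\mathcal H(x+\xi,v)-\mathcal H(x,u)-\langle\mathcal H_x(x,u),\xi\rangle\big]dt.$$

For $s\in(0,1]$, the control $v^s=u+s(v-u)$ is admissible by (6). Using convexity twice, and then (8) and (C1),

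$$\begin{aligned}
\mathcal H(x+\xi,v)-\mathcal H(x,u)&\ge s^{-1}\big[\mathcal H(x+s\xi,v^s)-\mathcal H(x,u)\big]\\
&\ge\langle\mathcal H_x(x,v^s),\xi\rangle+s^{-1}\big[\mathcal H(x,v^s)-\mathcal H(x,u)\big]\\
&\ge\langle\mathcal H_x(x,v^s),\xi\rangle+s^{-1}\mathbb H^u(t,v_t^s)-CsM_t.
\end{aligned}$$

By (13),

$$J(v)-J(u)\ge\mathbb E\int_0^T\langle\mathcal H_x(x,v^s)-\mathcal H_x(x,u),\xi\rangle dt-Cs.$$

The second derivatives in $x$ are bounded, so $\mathcal H_x$ is a limit of difference quotients, uniformly in $a$. It is therefore continuous in $a$. The integrand is bounded by $CM_t|\xi|$, and letting $s\to0$ gives $J(v)\ge J(u)$. ∎

No differentiability in the decisions is needed, because (13) allows all DMs to move toward $v$ at once.

## V. Optimality Conditions for Interconnected Systems

Let $m=n$, let $\sigma$ be invertible, and take $\theta=\sigma^{-1}f$, so that $b=0$. The drift $f$ may couple all subsystems. Let each $\mathcal E^i$ be trivial, and let DM $i$ observe the coordinates $x_k$, $k\in S_i$. Write $\Sigma=\sigma\sigma^*$, and let $x_S$ and $\Sigma_S$ be the subvector and the principal submatrix indexed by $S$. We assume:

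- **(D)** If an entry of $\Sigma$ depends on $a^j$ at some $(t,x)$, then it does so at Lebesgue-almost every $(t,x)$.

This holds, for instance, when $\Sigma$ is real analytic in $(t,x)$ for each $a$.

The closure can now be computed by a finite iteration. Let $C_1,\dots,C_N$ be the smallest sets with $i\in C_i$ such that, writing $\bar S_i=\bigcup_{j\in C_i}S_j$,

$$\Sigma_{\bar S_i}\text{ depends on }a^j\quad\Longrightarrow\quad C_j\subset C_i.\tag{15}$$

**Theorem 5.** *In this setting, suppose that Assumptions 1 and (D) hold, together with one of the following.*

- **(a) Local volatilities.** *The state is split into blocks $x^k$, and each $S_i$ is a union of blocks. The matrix $\sigma$ is block diagonal, with symmetric positive definite blocks $\sigma^{kk}(t,x^k,a)$.*
- **(b) Coupled volatilities, as in [6].** *The state is $(x^1,\dots,x^N)$, each $S_i$ is a union of blocks that includes block $i$, and $\sigma$ has blocks $\sigma^{kl}(t,x^l,a^l)$. Each product $\sigma^{kl}\sigma^{kl*}$ depends on $a^l$, unless $\sigma^{kl}\equiv0$, or $k=l$ and $\sigma^{kk}$ is free of $a^k$.*
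- **(c) Nested closure.** *The sets $\bar S_i$ are initial segments of $\{1,\dots,n\}$, each $\Sigma_{\bar S_i}$ depends on $x$ only through $x_{\bar S_i}$, and $\sigma$ is the lower triangular Cholesky factor of $\Sigma$.*

*Then $[i]=C_i$, and Assumptions 2 hold with $\pi^i(x)=x_{\bar S_i}$ and $\Pi^iB=B_{\bar S_i}$. Hence Theorem 3 applies, and for a feedback strategy $u$,*

$$\mathcal K^i_t=\sigma\{x^u_k(s):s\le t,\ k\in\bar S_i\}.$$

*Proof.* We first check the following property.

**(N)** The rows of $\sigma$ indexed by $\bar S_i$ vanish outside the columns $\bar S_i$, and they depend only on $(t,x_{\bar S_i},a^{C_i})$.

In case (a), if a block inside $\bar S_i$ depends on $a^j$, then so does its square, and (15) gives $j\in C_i$. In case (b), the $k$-th diagonal block of $\Sigma$ is $\sum_l\sigma^{kl}\sigma^{kl*}$, and only the $l$-th summand involves $a^l$. Suppose block $k$ lies in $\bar S_i$ and $\sigma^{kl}$ is not one of the two exceptions. Then $l\in C_i$, and block $l$ lies in $S_l\subset\bar S_i$. The exceptional blocks are consistent with (N). In case (c), the leading block of $\sigma$ indexed by $\bar S_i$ is the Cholesky factor of $\Sigma_{\bar S_i}$, and (15) applies again.

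Next, Lebesgue null sets are negligible. Indeed, by Krylov's estimate [16, Chapter 2], an Itô process with bounded coefficients and uniformly nondegenerate diffusion, stopped on leaving a ball, has an absolutely continuous expected occupation measure in $(t,x)$. It remains to let the radius of the ball tend to infinity.

For large $\nu$, DM $i$ has in $\mathcal I_\nu$ all the coordinates in $S=\bigcup_{j\in[i]}S_j$, so the entries of $\Sigma_S$ are readable. If one of them depends on $a^j$, then (D) gives a link $j\to i$. Thus the sets $[i]$ satisfy (15), and $C_i\subset[i]$ by minimality.

For the converse, suppose that for each $i$ the sensors of DM $i$ in $\mathcal I_\nu$ are functions of $(t,x_{\bar S_i})$. This is true for $\nu=0$. A readable function is then either $\langle h_x,\Sigma\tilde h_x\rangle$, which involves only $\Sigma_{\bar S_i}$, or a function of $t$ alone. By (15), every link $j\to i$ in $\mathcal I_\nu$ has $C_j\subset C_i$. Together with (N), this shows that the supposition also holds for $\nu+1$. By induction, $[i]\subset C_i$ and (B1) holds.

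Finally, (N) gives (5) with $b^i=0$ and with $\kappa^i$ equal to the principal submatrix of $\sigma$ indexed by $\bar S_i$. This submatrix is invertible because $\sigma$ is invertible and block triangular. ∎

If every $\bar S_i$ contains all the coordinates, then $\mathcal K^i=\mathbb F$. In that case $J^*$ equals the centralized optimal pay-off, with no convexity assumption.

**Example 1 (Joint deviations give a stronger test).** Let $N=2$, $\mathbb A^i=\{0,1\}$ and $\varphi=0$. Let $\ell$ depend only on $a$, with $\ell(0,0)=1$, $\ell(1,1)=0$, and $\ell=2$ otherwise. For $u\equiv(0,0)$ we have $\mathbb H^u=\delta\ell$. This strategy satisfies (14), also against relaxed deviations, but it violates (13). In particular, unilateral conditions together with convexity in the state alone, as in [6, Theorem 7], do not imply team optimality.

**Example 2 (The closure gives a stronger test).** Let $x_0=0$, $\varphi=0$ and

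$$dx_1=u^1dW_1,\qquad dx_2=dW_2,\qquad\ell=a^1-1+(a^2-x_2)^2,$$

with $\mathbb A^1=[1,2]$ and $\mathbb A^2=[-1,1]$. DM 1 observes $x_2$ and DM 2 observes $x_1$. Theorem 5(a) applies, with $\bar S_2=\{1,2\}$.

The strategy $u\equiv(1,0)$ is person-by-person optimal, and

$$\mathbb H^u(t,a)=a^1-1+(a^2)^2-2a^2x_2(t).$$

Under $u$, the processes $x_1$ and $x_2$ are independent. So $u$ passes even the joint test when each DM is restricted to its own information. It fails (13): take $\eta^1=1$, and let $\eta^2$ be the projection of $x_2(t)$ onto $[-1,1]$. Conditions (C1) and (C2) hold here, so Theorem 4 would be false with $\mathcal G^{i,u}$ in place of $\mathcal K^i$.

**Example 3 (No further coordinate can be added).** Take any system as in Theorem 5(a) with $f=0$ and $x_0=0$. Let $k\notin\bar S_i$, and let $c$ be a continuous function on $\mathbb A^i$ whose range contains $0$ and $1$. Put $\ell=c(a^i)x_k$ and $\varphi=0$.

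For admissible $u$, the variable $c(u^i_t)$ is a constant plus a stochastic integral against $B_{\bar S_i}$. The variable $x_k(t)$ is a stochastic integral against the other components of $B$. Hence $J\equiv0$, and every admissible strategy is optimal.

For a constant strategy with $c(u^i)=0$, all adjoint processes vanish and $\mathbb H^u=c(a^i)x_k(t)$. For $t>0$, $x_k(t)$ has mean zero and positive variance. So (14) fails once $x_k(t)$ is added to $\mathcal K^i_t$.

**Example 4 (The exponent is sharp).** Let $N=1$, $T=1$, $x_0=0$, $\theta=0$ and $\ell=0$, with no sensors. For $a=(a_1,a_2)\in\{0,1\}\times[0,1]$, let

$$dx_1=a_1dW,\qquad dx_2=a_2dt,\qquad\varphi(x)=\chi(x)\,x_2^4\,|x|^{\alpha-2}.$$

Here $\chi\ge0$ is smooth, compactly supported, and equal to $1$ near the origin. The function $x_2^4|x|^{\alpha-2}$ is homogeneous of degree $2+\alpha$ and smooth away from the origin, so (A3) holds. Also $J^*=0$.

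For small $\gamma>0$, the strategy $u\equiv(0,\gamma)$ has $J(u)=\gamma^{2+\alpha}$, $Q=0$ and $P_{11}=(\alpha-2)\gamma^\alpha$. With $v\equiv(1,\gamma)$, the left side of (12) equals

$$-\Big(1-\frac\alpha2\Big)\big(J(u)-J^*\big)^{\alpha/(2+\alpha)}.$$

Thus no larger exponent is possible under Assumptions 1 and 2.

## VI. Conclusions and Future Work

For reducible information structures with sufficiently smooth data, the team minimum principle extends to noiseless feedback with controlled diffusion and nonconvex action spaces. The minimization is joint over the team, and it uses the information in the signaling closure. The following questions are not settled here.

- **(F1)** Theorem 1 holds without reducibility, but Theorem 3 is proved only with it. A basic open case is a controlled correlation between the observations of two DMs who cannot signal to each other.
- **(F2)** We do not claim that an optimal strategy exists. We also do not treat closed loops that have only weak solutions under the reference measure.
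- **(F3)** Theorem 1 uses arbitrarily fast switching. It would be useful to know the loss caused by a lower bound on the time between switches.
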